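\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\S{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{\textbf{Attractive Circular Networks Have Marginals between the Wrapped Normal and von Mises Distributions}}
\author{Claude}
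\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider angles on the vertices of a finite connected graph, coupled along its edges by centred von Mises or wrapped normal weights, as in the ferromagnetic XY and Villain models. We prove that every trigonometric moment of the difference of two angles lies between those of the wrapped normal and von Mises distributions with the same mean resultant length $\rho$. The difference is within Wasserstein distance $C\rho^2(1-\rho)^{3/2}$ of both distributions, where $C$ is absolute, and this order is attained. The joint density of any number of the angles, divided by its value at the origin, lies between a Gaussian weight and a pairwise von Mises weight with the same non-negative couplings. For attractive von Mises--Fisher networks on $\S^d$, we prove the upper moment bound and the Wasserstein bound to the von Mises--Fisher distribution, with a constant depending on $d$.
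\end{abstract}

\section{Introduction}

The circle carries two analogues of the normal distribution. The von Mises family is closed under multiplication of densities and the wrapped normal family under convolution, but neither is closed under both. Following Stephens \cite{stephens}, it is customary to exchange one for the other by matching mean resultant lengths; see \cite{mardiajupp}. Lewis \cite{lewis} developed Stein's method on $\S^1$ to bound the cost of such exchanges in the Wasserstein metric
\[ d_W(X,Y)=\sup\{|\E h(X)-\E h(Y)| : h \text{ is $1$-Lipschitz}\}. \]

In a model with many interacting angles, one marginal is the result of arbitrarily many multiplications and integrations, so errors estimated one step at a time accumulate. We show that, for attractive interactions, the true distance to either family does not accumulate. The gap between the von Mises and wrapped normal distributions controls every graph at once. The argument has three steps:
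\begin{enumerate}
\item Extend the triple product factorisation of the wrapped normal density, which is used in \cite{lewis} to compute its Stein operator, to every angle difference.
\item Use the factorisation to compare the law with a von Mises distribution.
\item Bound the resulting defect by that of the wrapped normal distribution, using two independent copies of the model.
\end{enumerate}

\subsection{Motivation and Background}

\begin{definition}\label{def:network}
A \emph{circular network} is a finite connected graph $(V,E)$, with multiple edges allowed, in which each edge $e$ carries the density $w_e$ of a von Mises distribution $VM(0,\kappa_e)$, $\kappa_e>0$, or of a wrapped normal distribution $WN(0,\sigma_e^2)$. Its angles $(\Theta_i)_{i\in V}$ have joint density
\begin{equation}\label{eq:model}
W(\theta)\propto\prod_{e=\{i,j\}\in E}w_e(\theta_i-\theta_j).
\end{equation}
A \emph{network variable} is the difference $X=\Theta_1-\Theta_2$ of the angles at two distinct vertices.
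\end{definition}

Factors $e^{h_i\cos\theta_i}$ with $h_i\geq0$ are included by adding one vertex and measuring all angles from it. The definition therefore covers sums of independent centred von Mises variables, multivariate von Mises cosine models with a common mean direction and non-negative coefficients, and the ferromagnetic XY and Villain models at every temperature.

Lewis asks how large the concentration must be for the von Mises distribution to approximate the wrapped normal well. The bound obtained in \cite{lewis}, $2\pi^3/(\kappa\sigma^4)+2\pi$, exceeds the diameter of the circle. The two laws were compared numerically in \cite{stephens} and asymptotically by Kent \cite{kent}, and Hartman and Watson \cite{hartman} showed that the von Mises law is a mixture of wrapped normal laws. These results concern the two explicit densities rather than marginals of \eqref{eq:model}.

For networks, two earlier lines of work are closest to ours. The first is Ginibre's duplication method \cite{ginibre}. The lower bounds that we draw from it in Section \ref{sec:kernel} are essentially known: they are forms of an inequality of Regev and Stephens-Davidowitz \cite{rsd} for lattice Gaussians, which Price \cite{price} extended to heat kernels on Abelian Cayley graphs. The second is the Lee--Yang theorem, proved for spins on $\S^1$ and $\S^2$ in \cite{dunlop,liebsokal} and for the Villain model in \cite{newmanwu}. A Lee--Yang theorem for spheres of every dimension is announced in the recent preprint \cite{od}. Our zero-freeness statements are versions of this property with complex boundary values. We prove them directly, and claim no priority for the Lee--Yang property itself. To our knowledge, the von Mises upper bounds below and the resulting approximation theorems, uniform over all graphs, are new.

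\subsection{Main Results}

For $0<\rho<1$, let $Y_\rho\sim VM(0,\kappa)$ and $Z_\rho\sim WN(0,-2\log\rho)$, where $I_1(\kappa)/I_0(\kappa)=\rho$ and $I_n$ is the modified Bessel function. Both have mean resultant length $\rho$, and
\[ \E\cos nY_\rho=A_n(\rho):=\frac{I_n(\kappa)}{I_0(\kappa)},\qquad \E\cos nZ_\rho=\rho^{n^2}. \]
Define
\[ \delta(\rho)=\frac8\pi\sum_{n\geq2}\frac{A_n(\rho)-\rho^{n^2}}{4n^2-1}. \]

\noindent\textbf{Theorem \ref{thm:main}.} \textit{Let $X$ be a network variable and $\rho=\E\cos X$. Then, for all $n\geq0$,
\[ \rho^{n^2}\leq\E\cos nX\leq A_n(\rho),\qquad d_W(X,Y_\rho)\leq\tfrac{15}4\,\delta(\rho)\leq\tfrac{15}4\,d_W(Z_\rho,Y_\rho). \]
Moreover, $\delta(\rho)\asymp d_W(Z_\rho,Y_\rho)\asymp\rho^2(1-\rho)^{3/2}$ on $(0,1)$.}

\medskip
Each moment bound is attained by a single edge. In the uniform and $L^2$ distances between densities, the wrapped normal is therefore exactly the worst case for von Mises approximation among network variables. The second result treats several angles.

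\medskip
\noindent\textbf{Theorem \ref{thm:multi}.} \textit{Let $p_k$ be the joint density of $k\geq2$ angles of a circular network, and put $K_{ij}=\partial_i\partial_j\log p_k(0)$ for $i\neq j$. Then $K_{ij}\geq0$ and, for all $\theta\in\R^k$,
\[ \sum_{i<j}K_{ij}\big(1-\cos(\theta_i-\theta_j)\big)\leq-\log\frac{p_k(\theta)}{p_k(0)}\leq\frac12\sum_{i<j}K_{ij}(\theta_i-\theta_j)^2. \]}

Corollary \ref{cor:tv} turns this into a total variation bound that does not involve the number of angles integrated out. Finally, Theorem \ref{thm:sphere} extends the upper moment bound, and the estimate $C_d\rho^2(1-\rho)^{3/2}$ for the distance to the von Mises--Fisher law, to attractive von Mises--Fisher networks on $\S^d$.

\medskip
\textbf{Notation and conventions.} We identify $\S^1$ with $\R/2\pi\mathbb Z$, give spheres their geodesic distance, and write $\ii=\sqrt{-1}$. The vertices of interest are labelled $1,\dots,k$. A network variable $X$ has density $p$ and moments $c_n=\E\cos nX$, with $\rho=c_1$. All the weights have positive Fourier coefficients and the graph is connected, so expanding \eqref{eq:model} gives $c_n>0$. In particular $0<\rho<1$. The relation $\asymp$ means that the ratio lies between two positive constants.

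\section{The Stein Operator of a Marginal}\label{sec:op}

We begin with a class of functions which contains both kinds of weight and survives marginalisation.

\begin{definition}
The class $\LL$ consists of the entire functions
\begin{equation}\label{eq:L}
f(x)=Ce^{\gamma x}\prod_{l\geq1}(1+a_lx),\qquad C>0,\quad\gamma\geq0,\quad0\leq a_l<1,\quad\sum_la_l<\infty.
\end{equation}
\end{definition}

\begin{example}
The von Mises density is $f(\cos\theta)$ with $\gamma=\kappa$ and all $a_l=0$. By Jacobi's triple product, the wrapped normal density is $f(\cos\theta)$ with $\gamma=0$ and $a_l=1/\cosh(\sigma^2(l-\frac12))$.
\end{example}

Call a weight \emph{polynomial} if it is a positive multiple of a finite product of factors $1+a\cos\theta$ with $0<a<1$. The function \eqref{eq:L} is the locally uniform limit of $C(1+\gamma x/N)^N\prod_{l\leq N}(1+a_lx)$. When every weight is approximated in this way, the marginal densities $p_k$ are entire functions of $\theta\in\C^k$ and converge locally uniformly, together with their derivatives.

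\subsection{Stable Polynomials}

A polynomial is \emph{stable} if it has no zero at which all variables have positive real part. If it is homogeneous, it then has no zero with all variables in any one open half-plane bounded by a line through $0$. The following use of stability is familiar from the counting of graph orientations \cite{borbenyi}.

\begin{lemma}\label{lem:stable}
Suppose that all weights in \eqref{eq:model} are polynomial, and put $z_i=e^{\ii\theta_i}$. Then
\[ p_k(\theta)=F(z_1,\dots,z_k)\prod_{i\leq k}z_i^{-\ell_i}, \]
where the $\ell_i$ are integers and $F$ is a homogeneous stable polynomial with non-negative coefficients.
\end{lemma}

\begin{proof}
Write $a=2r/(1+r^2)$ with $0<r<1$. Then
\[ 1+a\cos(\theta_i-\theta_j)=\frac{(z_i+rz_j)(z_j+rz_i)}{(1+r^2)z_iz_j}, \]
so $W$ has the required form. Integrating over $\theta_j$ extracts the coefficient of $z_j^{\ell_j}$ from the numerator. Up to a constant, this amounts to differentiating $\ell_j$ times in $z_j$ and setting $z_j=0$. By the theorems of Gauss--Lucas and Hurwitz, each of these operations gives a stable polynomial or zero. The result is not zero, since a marginal density is positive. Homogeneity and non-negativity of the coefficients are also preserved.
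\end{proof}

\subsection{The Product Formula}

We use Laguerre's theorem \cite[Chapter VIII]{levin}: if polynomials with all zeros in $(-\infty,-1]$ converge locally uniformly on $\C$ to $f$, and $f(0)>0$, then $f$ has the form \eqref{eq:L}, except that $a_l=1$ is allowed.

\begin{theorem}\label{thm:product}
Every network variable has density $p(\theta)=f(\cos\theta)$ with $f\in\LL$.
\end{theorem}

\begin{proof}
For polynomial weights, $p$ is an even trigonometric polynomial, so $p=f(\cos\theta)$ for a polynomial $f$. By Lemma \ref{lem:stable}, $f((z+z^{-1})/2)$ is proportional to $F(z,1)z^{-\ell_1}$. If $z\notin(-\infty,0]$, then $z$ and $1$ lie in a common open half-plane bounded by a line through $0$, and so $F(z,1)\neq0$. Hence all zeros of $f$ lie in $(-\infty,-1]$. For the original weights, pass to the limit and apply Laguerre's theorem. No $a_l$ equals $1$, because $p(\pi)>0$.
\end{proof}

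\begin{remark}
The Stein operator $\mathcal T_pg=(gp)'/p$ of \cite{lewis} is therefore
\[ \mathcal T_pg(\theta)=g'(\theta)-\Big(\gamma+\sum_l\frac{a_l}{1+a_l\cos\theta}\Big)g(\theta)\sin\theta. \]
The bracket is smallest at $\theta=0$, where it equals $K=-(\log p)''(0)>0$. Thus $f'\geq Kf$ on $[-1,1]$, and the circular Stein kernel satisfies
\[ 0\leq\tau^c(\theta)=\frac1{f(\cos\theta)}\int_{-1}^{\cos\theta}f(x)\,dx\leq\frac1K. \]
This extends the von Mises bound $\tau^c\leq1/\kappa$ of \cite{lewis} to every network variable.
\end{remark}

\section{The Duplication Kernel}\label{sec:kernel}

This section gives the lower bounds, by the method of \cite{ginibre,rsd}. Here we also allow centred wrapped Cauchy weights, whose Fourier coefficients are proportional to $r^{|n|}$ with $0<r<1$.

\begin{proposition}\label{prop:lower}
Suppose that each weight is a centred von Mises, wrapped normal or wrapped Cauchy density. Then, for $n\geq1$,
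\begin{equation}\label{eq:lower}
0\leq c_{n+1}c_{n-1}-\rho^2c_n^2\leq\sqrt{c_2-\rho^4},\qquad c_n\geq\rho^{n^2}.
\end{equation}
For all $\theta,u\in\R^k$, the second derivative in direction $u$ satisfies
\begin{equation}\label{eq:hess}
-\partial_u^2\log p_k(\theta)\leq-\partial_u^2\log p_k(0).
\end{equation}
\end{proposition}

\begin{proof}
Each weight has an expansion
\[ w(\alpha+\beta)w(\alpha-\beta)=\sum_l\phi_l(\alpha)\phi_l(\beta), \]
with real continuous functions $\phi_l$ on $\S^1$ and $\sum_l\|\phi_l\|_\infty^2<\infty$. Indeed, in the von Mises and wrapped Cauchy cases, $\log w=J_0+\sum_{n\geq1}J_n\cos n\theta$ with summable $J_n\geq0$ for $n\geq1$, and we expand $\exp(2\sum_{n\geq1}J_n\cos n\alpha\cos n\beta)$. In the wrapped normal case, multiplying the Fourier series gives two terms, with $\phi_\epsilon(\alpha)$ proportional to $\sum_{a\equiv\epsilon\ (\mathrm{mod}\ 2)}e^{-\sigma^2a^2/4}\cos a\alpha$ for $\epsilon=0,1$. Taking the product over the edges gives
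\begin{equation}\label{eq:dup}
W(\alpha+\beta)W(\alpha-\beta)=\sum_l\Phi_l(\alpha)\Phi_l(\beta),\qquad\alpha,\beta\in(\S^1)^V.
\end{equation}

Take Haar measure and $W$ to have total mass one. At each vertex, the map $(\alpha_i,\beta_i)\mapsto(\alpha_i+\beta_i,\alpha_i-\beta_i)$ is a surjective homomorphism of the $2$-torus, so it preserves Haar measure. For an integer $a$, let $\Psi_a\in\ell^2$ have coordinates $\int\Phi_l(\alpha)\cos a(\alpha_1-\alpha_2)\,d\alpha$. If $a\equiv b\pmod 2$, then \eqref{eq:dup} and this change of variables give
\[ \langle\Psi_a,\Psi_b\rangle=c_{(a+b)/2}\,c_{(a-b)/2}. \]
The Cauchy--Schwarz inequality for $\Psi_{n+1}$ and $\Psi_{n-1}$ reads $\rho^2c_n^2\leq c_{n+1}c_{n-1}$. By induction $c_n/c_{n-1}\geq\rho^{2n-1}$, whence $c_n\geq\rho^{n^2}$. The remaining part of \eqref{eq:lower} follows from
\[ c_{n+1}c_{n-1}-\rho^2c_n^2=\langle\Psi_{2n},\Psi_2-\rho^2\Psi_0\rangle,\quad\|\Psi_{2n}\|^2=c_{2n}\leq1,\quad\|\Psi_2-\rho^2\Psi_0\|^2=c_2-\rho^4. \]

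Next integrate \eqref{eq:dup} over all vertices except $1,\dots,k$. This shows that $p_k(\alpha+\beta)p_k(\alpha-\beta)$ is a positive semidefinite kernel. Cauchy--Schwarz at $\alpha=(\theta+tu)/2$ and $\beta=(\theta-tu)/2$ gives
\[ p_k(\theta)^2p_k(tu)^2\leq p_k(\theta+tu)\,p_k(\theta-tu)\,p_k(0)^2. \]
Since $p_k$ is even, taking logarithms and expanding to second order in $t$ yields \eqref{eq:hess}.
\end{proof}

\section{The Wasserstein Distance to the von Mises Distribution}\label{sec:wass}

\subsection{A Mixture Representation}

We work on $\S^d$, $d\geq1$, since the same lemma is needed in Section \ref{sec:sphere}. Let $\theta$ be the distance from a fixed pole, and put $s=(1+\cos\theta)/2$ and $\lambda=d/2$. Averaging a test function $h$ over the isometries that fix the pole gives a function $\bar h(s)$. If $h$ is $1$-Lipschitz, then
\begin{equation}\label{eq:lip}
|\bar h'(s)|\leq(s(1-s))^{-1/2}\quad\text{almost everywhere}.
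\end{equation}
Let $P_n$ be the zonal harmonic of degree $n$ that equals $1$ at the pole. For $d=1$ it is $\cos n\theta$.

Let $B_m$ be the law with density proportional to $(1+\cos\theta)^m$. Under $B_m$, the variable $s$ has the $\mathrm{Beta}(m+\lambda,\lambda)$ distribution and $\cos\theta$ has mean $\mu_m=m/(m+d)$. For a sequence $H=(H_j)_{j\geq0}$ and $m\geq1$, set
\[ \Delta_mH=\frac{H_{m+1}-H_m}{\mu_{m+1}-\mu_m}-\frac{H_m-H_{m-1}}{\mu_m-\mu_{m-1}}. \]
Write $D_m(h)$ for $\Delta_mH$ when $H_j=\int h\,dB_j$, and $\mathrm B$ for the beta function.

\begin{lemma}\label{lem:mix}
Let $X$ have density $f(\cos\theta)$ on $\S^d$, with $f\in\LL$ non-constant. Let $Y$ have density proportional to $e^{\kappa\cos\theta}$, with $\kappa>0$ chosen so that $\cos\theta$ has the same mean $\rho$ under both laws. Then the laws are mixtures $\sum_j\pi_jB_j$ and $\sum_j\nu_jB_j$, and the following hold.
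\begin{enumerate}[i)]
\item The numbers $\omega_m=\sum_j(\nu_j-\pi_j)(\mu_j-\mu_m)_+$ satisfy $0\leq\omega_m\leq\sum_{j>m}\nu_j$. For bounded $H$ and bounded measurable $h$,
\begin{equation}\label{eq:rep}
\sum_j(\nu_j-\pi_j)H_j=\sum_{m\geq1}\omega_m\Delta_mH,\qquad\E h(Y)-\E h(X)=\sum_{m\geq1}\omega_mD_m(h).
\end{equation}
\item With $U_m(s)=s^{m+\lambda}(1-s)^{\lambda+1}$ and $k_m=1/(d\,\mathrm B(m+\lambda+1,\lambda))$,
\begin{equation}\label{eq:Dm}
D_m(h)=k_m\int_0^1\bar h(s)U_m''(s)\,ds.
\end{equation}
\item $\E P_n(X)\leq\E P_n(Y)$ for all $n\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f$ is increasing on $[-1,1]$, so $\rho>0$ and $\kappa$ exists. Write
\[ f(t-1)=f(-1)e^{\gamma t}\prod_l\Big(1+\frac{a_lt}{1-a_l}\Big)=\sum_{j\geq0}b_j\frac{t^j}{j!}. \]
The $b_j$ are non-negative and their support is an initial segment of the integers. Newton's inequalities, applied to the polynomial approximants, give $b_j^2\geq b_{j-1}b_{j+1}$. Expanding $e^{\kappa(t-1)}$ in the same way gives the two mixtures. The ratio $\pi_j/\nu_j$ is proportional to $b_j\kappa^{-j}$, so it is log-concave. Both densities are entire, so $\pi_j$ and $\nu_j$ decay faster than any exponential.

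For i), we use the standard crossing argument for relative log-concavity \cite{whitt}. The set $I=\{j:\pi_j>\nu_j\}$ is an interval, and $\nu-\pi$ annihilates affine functions of $\mu_j$. If $I$ is empty, then $\pi=\nu$. It cannot be a half-line $[j_1,\infty)$, since then $\sum_j(\pi_j-\nu_j)(\mu_j-\mu_{j_1})>0$. So let $I=[j_1,j_2]$. Given a convex function $\Lambda$ on $[0,1]$, let $L$ be the affine function agreeing with it at $\mu_{j_1}$ and $\mu_{j_2+1}$. Every term of $\sum_j(\nu_j-\pi_j)(\Lambda-L)(\mu_j)$ is non-negative. Taking $\Lambda(t)=(t-\mu_m)_+$ gives $\omega_m\geq0$, and the upper bound on $\omega_m$ is immediate. Now sum the identity
\[ H_j=H_0+\frac{H_1-H_0}{\mu_1}\mu_j+\sum_{m\geq1}(\Delta_mH)(\mu_j-\mu_m)_+ \]
against $\nu_j-\pi_j$. Since $\Delta_mH=O(m^2)$, the sums may be interchanged, which proves \eqref{eq:rep}.

For ii), the signed measure $D_m$ has density $s^{m+\lambda-2}(1-s)^{\lambda-1}$ times a quadratic polynomial, and it annihilates $1$ and $s$. The same is true of $U_m''$, because $U_m$ and $U_m'$ vanish at both endpoints. Such a quadratic is an orthogonal polynomial, and so it is unique up to a factor. The leading coefficients are
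\[ \frac{(m+d)(m+d+1)}{d\,\mathrm B(m+\lambda+1,\lambda)}\quad\text{and}\quad(m+d)(m+d+1) \]
respectively, which gives \eqref{eq:Dm}.

For iii), the cases $n=0,1$ are equalities. As a function of $s$, $P_n$ is an orthogonal polynomial for the weight $(s(1-s))^{\lambda-1}$ with positive leading coefficient. For $n\geq2$, Rodrigues' formula gives
\[ (s(1-s))^{\lambda+1}P_n''=c\,(-d/ds)^{n-2}(s(1-s))^{\lambda+n-1},\qquad c>0. \]
Integrating \eqref{eq:Dm} by parts, we obtain
\[ D_m(P_n)=k_m\int_0^1U_mP_n''\,ds=ck_m\int_0^1(s(1-s))^{\lambda+n-1}\frac{d^{n-2}}{ds^{n-2}}s^{m-1}\,ds\geq0, \]
and \eqref{eq:rep} completes the proof.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $X$ be a network variable and $\rho=\E\cos X$. Then, for all $n\geq0$,
\begin{equation}\label{eq:sandwich}
\rho^{n^2}\leq\E\cos nX\leq A_n(\rho),
\end{equation}
and
\begin{equation}\label{eq:wass}
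d_W(X,Y_\rho)\leq\tfrac{15}4\,\delta(\rho)\leq\tfrac{15}4\,d_W(Z_\rho,Y_\rho).
\end{equation}
Moreover, $\delta(\rho)\asymp d_W(Z_\rho,Y_\rho)\asymp\rho^2(1-\rho)^{3/2}$ on $(0,1)$.
\end{theorem}

\begin{proof}
The lower bound in \eqref{eq:sandwich} is in Proposition \ref{prop:lower}. The upper bound follows from Theorem \ref{thm:product} and Lemma \ref{lem:mix} with $d=1$.

For \eqref{eq:wass}, we show that one test function controls all the others. It is the chord length
\begin{equation}\label{eq:chord}
\chi(\theta)=2|\sin(\theta/2)|=2\sqrt{1-s}=\frac4\pi-\frac8\pi\sum_{n\geq1}\frac{\cos n\theta}{4n^2-1}.
\end{equation}
Here $U_m=s^{m+1/2}(1-s)^{3/2}$, and two integrations by parts in \eqref{eq:Dm} give
\[ -D_m(\chi)=\frac{k_m}2\int_0^1s^{m+1/2}ds=\frac{k_m}{2m+3}. \]
If $h$ is $1$-Lipschitz, one integration by parts and \eqref{eq:lip} give
\[ |D_m(h)|\leq k_m\int_0^1s^{m-1}\big|m+\tfrac12-(m+2)s\big|\,ds=k_m\frac{(2m+1)s_m^m+(m-1)/2}{m(m+1)}, \]
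where $s_m=1-3/(2m+4)$. We have $s_1=1/2$, and $s_m^m\leq e^{-3/4}<1/2$ for $m\geq2$. Therefore
\[ |D_m(h)|\leq\frac{3k_m}{2(m+1)}\leq-\frac{15}4D_m(\chi). \]
Multiplying by $\omega_m\geq0$ and summing, \eqref{eq:rep} yields
\[ d_W(X,Y_\rho)\leq\tfrac{15}4\big(\E\chi(X)-\E\chi(Y_\rho)\big). \]
By \eqref{eq:chord} and the lower bound in \eqref{eq:sandwich}, $\E\chi(X)\leq\E\chi(Z_\rho)$. Also $\E\chi(Z_\rho)-\E\chi(Y_\rho)=\delta(\rho)$, and $\chi$ is $1$-Lipschitz. This proves \eqref{eq:wass}. The choice $X=Z_\rho$ shows that $\delta\leq d_W(Z_\rho,Y_\rho)\leq\frac{15}4\delta$.

It remains to find the order of $\delta$. It is continuous, and it is positive because $Y_\rho$ and $Z_\rho$ have different laws. As $\rho\to0$, we have $\kappa\sim2\rho$, $A_2\sim\rho^2/2$ and $A_n\leq(\kappa/2)^n/n!$. Hence $\delta\sim4\rho^2/(15\pi)$.

Now let $\varepsilon=1-\rho\to0$, and note that $\E\chi^2=2\varepsilon$ under both laws. The density of $\chi(Y_\rho)$ is proportional to $e^{-\kappa t^2/2}(1-t^2/4)^{-1/2}$ on $[0,2]$, so Laplace's method gives
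\[ \E\chi(Y_\rho)=\sqrt{\frac2{\pi\kappa}}\Big(1+\frac1{8\kappa}+O(\kappa^{-2})\Big),\qquad2\varepsilon=\frac1\kappa\Big(1+\frac1{4\kappa}+O(\kappa^{-2})\Big). \]
With $\sigma^2=-2\log\rho$, expansion of the sine gives
\[ \E\chi(Z_\rho)=\sigma\sqrt{\frac2\pi}\Big(1-\frac{\sigma^2}{12}+O(\sigma^4)\Big),\qquad2\varepsilon=\sigma^2\Big(1-\frac{\sigma^2}4+O(\sigma^4)\Big). \]
The two means are thus $2\sqrt{\varepsilon/\pi}\,(1+O(\varepsilon^2))$ and $2\sqrt{\varepsilon/\pi}\,(1+\varepsilon/12+O(\varepsilon^2))$. Hence $\delta\sim\varepsilon^{3/2}/(6\sqrt\pi)$.
\end{proof}

By the triangle inequality, we also have $d_W(X,Z_\rho)\leq\frac{15}2\delta(\rho)$.

\begin{remark}
The centring of the weights cannot be dropped. On a $4$-cycle, give three edges the weight $e^{\kappa\cos\theta}$ and one the weight $e^{-\kappa\cos\theta}$. The difference across a diagonal has density proportional to $I_0(2\kappa\cos\frac\theta2)I_0(2\kappa\sin\frac\theta2)$. This has $\rho=0$, so both comparison laws would be uniform, but the density is not constant.
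\end{remark}

\subsection{Applications of Theorem \ref{thm:main}}

\begin{example}
Let $p_Y$ and $p_Z$ be the densities of $Y_\rho$ and $Z_\rho$. By \eqref{eq:sandwich}, both $p_Y-p$ and $p-p_Z$ have non-negative Fourier coefficients, so their absolute values are largest at $0$. Hence every network variable satisfies
\[ \|p_Y-p\|_\infty+\|p-p_Z\|_\infty=\|p_Y-p_Z\|_\infty. \]
Similarly $\|p-p_Y\|\leq\|p_Z-p_Y\|$ in every norm that increases with the moduli of the Fourier coefficients, such as the $L^2$ and Sobolev $H^r$ norms.
\end{example}

\begin{example}
A sum of independent $VM(0,\kappa_i)$ variables is the network variable of a path, with $\rho=\prod_iI_1(\kappa_i)/I_0(\kappa_i)$. Its customary von Mises approximation \cite{mardiajupp} is $Y_\rho$. The Wasserstein error is at most $\frac{15}4\delta(\rho)$, whatever the number of summands.
\end{example}

One moment decides convergence to either end of \eqref{eq:sandwich}. This is a circular counterpart of the fourth moment theorem of Nualart and Peccati \cite{nualart}.

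\begin{corollary}
Let $X_j$ be network variables, on arbitrary graphs, with $\E\cos X_j\to\rho\in(0,1)$. Then $X_j\to Z_\rho$ in law if and only if $\E\cos2X_j\to\rho^4$, and $X_j\to Y_\rho$ in law if and only if $\E\cos2X_j\to A_2(\rho)$.
\end{corollary}

\begin{proof}
Necessity is clear. If $c_2\to\rho^4$, then \eqref{eq:lower} and induction give $c_n\to\rho^{n^2}$ for every $n$. Suppose instead that $c_2\to A_2(\rho)$. By \eqref{eq:Dm}, $D_m(\cos2\theta)>0$, so \eqref{eq:rep} forces $\omega_m\to0$ for each $m$. The concentrations stay bounded, so $\omega_m\leq\sum_{l>m}\nu_l$ decays exponentially in $m$, uniformly along the sequence. Dominated convergence in \eqref{eq:rep} finishes the proof.
\end{proof}

The other pair compared in \cite{lewis}, the wrapped normal and wrapped Cauchy distributions, is extremal for a larger class of networks.

\begin{proposition}\label{prop:cauchy}
Allow centred wrapped Cauchy weights in Definition \ref{def:network}. Then, for $n\geq1$,
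\[ \rho^2\leq\frac{c_{n+1}c_{n-1}}{c_n^2}\leq1\qquad\text{and}\qquad\rho^{n^2}\leq c_n\leq\rho^n. \]
\end{proposition}

\begin{proof}
By Proposition \ref{prop:lower}, it suffices to show that $(c_n)$ is log-concave. We argue as in \cite{blp}. Consider the homogeneous polynomials $\sum_\alpha b_\alpha z^\alpha$ for which $\sum_\alpha b_\alpha z^\alpha/\alpha!$ is Lorentzian. By \cite[Example 2.26, Corollary 3.8 and Proposition 4.4]{bh}, this class contains every binary form with positive log-concave coefficients, it is closed under products, and its members satisfy $b_\alpha^2\geq b_{\alpha+e_1-e_2}b_{\alpha-e_1+e_2}$.

All three kinds of weight have positive log-concave Fourier coefficients $\hat w(l)$. In the von Mises case, these form the convolution of a Poisson sequence with its reflection. Hence the class contains
\[ \prod_{e=\{i,j\}}\ \sum_{|l|\leq N}\hat w_e(l)z_i^{N+l}z_j^{N-l}. \]
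Its coefficient of $(z_1/z_2)^n\prod_iz_i^{N\deg i}$ is log-concave in $n$, and converges to a fixed positive multiple of $c_n$ as $N\to\infty$.
\end{proof}

\begin{example}
These inequalities pass to infinite-volume limits of ferromagnetic XY models. Suppose that, in such a limit, $\E\cos n(\Theta_0-\Theta_x)=|x|^{-\eta_n+o(1)}$ as $|x|\to\infty$ for each $n$. Then
\[ 0\leq\eta_{n+1}-2\eta_n+\eta_{n-1}\leq2\eta_1. \]
Whenever the exponents exist, this gives for the XY model the convexity in the charge that Aharony and Binder \cite{aharony} conjectured for scaling dimensions.
\end{example}

\section{Several Angles}\label{sec:multi}

Put $Q(u)=-\partial_u^2\log p_k(0)$. The density is invariant under a common rotation of the angles, so $Q(u)=\sum_{i<j}K_{ij}(u_i-u_j)^2$.

We need the Helton--Vinnikov theorem \cite{hv,lpr}. Let $G$ be a real ternary form of degree $M$ with $G(1,0,0)=1$, and suppose that $G(\cdot,t_1,t_2)$ has only real zeros for all real $t_1,t_2$. The theorem states that $G=\det(t_0I+t_1A+t_2B)$ for real symmetric $M\times M$ matrices $A,B$. The idea of bounding stable polynomials through determinants is taken from Knese \cite{knese}.

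\begin{theorem}\label{thm:multi}
Let $p_k$ be the joint density of $k\geq2$ angles of a circular network, and put $K_{ij}=\partial_i\partial_j\log p_k(0)$ for $i\neq j$. Then $K_{ij}\geq0$ and, for all $\theta\in\R^k$,
\[ \mathcal H(\theta):=\sum_{i<j}K_{ij}\big(1-\cos(\theta_i-\theta_j)\big)\leq-\log\frac{p_k(\theta)}{p_k(0)}\leq\frac12Q(\theta). \]
\end{theorem}

\begin{proof}
The right-hand inequality follows by integrating \eqref{eq:hess} twice along the segment from $0$ to $\theta$.

The other assertions pass to limits, so we may take polynomial weights. Normalise the polynomial of Lemma \ref{lem:stable} by $F(\mathbf1)=1$, and let $M$ be its degree. Then $F(z)=\E\prod_iz_i^{N_i}$ for a random vector $N$ with $\sum_iN_i=M$. Since $p_k(\theta)/p_k(0)$ is the characteristic function of $N-\ell$, we have $\Var(u\cdot N)=Q(u)$.

For $u,v\in\R^k$, stability shows that $F(t_0\mathbf1+t_1u+t_2v)\neq0$ when $t_1,t_2$ are real and $t_0$ is not. Hence
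\[ F(t_0\mathbf1+t_1u+t_2v)=\det(t_0I+t_1A+t_2B). \]
Comparing second derivatives of the logarithms at $(1,0,0)$ gives
\begin{equation}\label{eq:trace}
\tr AB=\sum_iu_iv_i\,\E N_i-\operatorname{Cov}(u\cdot N,v\cdot N),
\end{equation}
and the corresponding formulas for $\tr A^2$ and $\tr B^2$.

First take $u=e_i$ and $v=e_j$ with $i\neq j$. Since $F$ is positive on the positive orthant, $A$ and $B$ have no negative eigenvalues. Thus $K_{ij}=\tr AB\geq0$.

Next take $u_i=\cos\theta_i$ and $v_i=\sin\theta_i$. Then \eqref{eq:trace} gives
\[ \tr(A^2+B^2)=M-Q(u)-Q(v)=M-2\mathcal H(\theta). \]
The left side is the sum of the squared singular values of $A+\ii B$. Applying $x\leq e^{x-1}$ to each of these $M$ numbers, we conclude that
\[ \Big(\frac{p_k(\theta)}{p_k(0)}\Big)^2=|F(u+\ii v)|^2=|\det(A+\ii B)|^2\leq e^{-2\mathcal H(\theta)}.\qedhere \]
\end{proof}

\begin{corollary}\label{cor:tv}
In the setting of Theorem \ref{thm:multi}, let $\rho_*=\min_{i<j\leq k}\E\cos(\Theta_i-\Theta_j)$ and fix $\theta_k=0$. The law of $(\Theta_i-\Theta_k)_{i<k}$ is within total variation distance $Ck(1-\rho_*)$ of the multivariate von Mises law with density proportional to $e^{-\mathcal H}$. The same holds for the wrapping of the normal law on $\R^{k-1}$ with density proportional to $e^{-Q/2}$. The constant $C$ is absolute.
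\end{corollary}

\begin{proof}
We use Stein's identity $\E[\partial_ug+g\,\partial_u\log p_k]=0$ twice. With $g=\partial_u\log p_k$, it combines with \eqref{eq:hess} to give $\E(\partial_u\log p_k)^2\leq Q(u)$. With $g=\sin(\theta_i-\theta_j)$, Cauchy--Schwarz then gives
\begin{equation}\label{eq:res}
(u_i-u_j)^2\leq R\,Q(u),\qquad R=(1-\rho_*^2)/\rho_*^2.
\end{equation}
In particular $Q$ is positive definite on $\R^n$, where $n=k-1$. We may assume $kR\leq1/200$, since otherwise $k(1-\rho_*)$ is bounded below.

Let $\mathcal Z=\int_{\R^n}e^{-Q/2}$, and let $R_{ij}$ be the variance of $\theta_i-\theta_j$ under the normal law. Then $R_{ij}\leq R$ by \eqref{eq:res}, and $\sum_{i<j}K_{ij}R_{ij}=n$. Put $S=[-\pi/6,\pi/6]^n$. Chebyshev's inequality gives $\int_Se^{-Q/2}\geq(1-4nR)\mathcal Z$.

On $[-\pi,\pi]^n$ we have $\mathcal H(\theta)\geq2Q(|\theta|)/\pi^2$, where $|\theta|=(|\theta_i|)_i$. Outside $S$, \eqref{eq:res} gives $Q(|\theta|)\geq\pi^2/(36R)$. Therefore
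\[ \int_{[-\pi,\pi]^n\setminus S}e^{-\mathcal H}\leq e^{-1/(36R)}\int_{\R^n}e^{-Q(|\theta|)/\pi^2}d\theta\leq e^{-1/(36R)}(\sqrt2\,\pi)^n\mathcal Z\leq72R\,\mathcal Z. \]

On $S$, the function $\mathcal H-Q/4$ is even and convex. Multiplying a normal density by a log-concave function and renormalising does not increase the central fourth moment of a linear form \cite[Theorem 5.1]{bl}. So, under the law proportional to $e^{-\mathcal H}\mathbf1_S$, we have $\E(\theta_i-\theta_j)^4\leq12R_{ij}^2$. Since $0\leq Q/2-\mathcal H\leq\sum_{i<j}K_{ij}(\theta_i-\theta_j)^4/24$, it follows that
\[ \int_S\big(e^{-\mathcal H}-e^{-Q/2}\big)\leq\frac{nR}2\int_Se^{-\mathcal H}. \]
Thus $e^{-\mathcal H}$ has mass at most $(1+CnR)\mathcal Z$ on the torus. The same bound holds for $p_k/p_k(0)$, by Theorem \ref{thm:multi}, and for the wrapping of $e^{-Q/2}$. All three dominate $e^{-Q/2}\mathbf1_S$, so after normalisation they are within $C'nR$ of one another. Finally, $R\leq8(1-\rho_*)$ under our assumption.
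\end{proof}

\section{Networks on Spheres}\label{sec:sphere}

Fix $d\geq1$. A \emph{spherical network} on a finite graph has density proportional to
\[ \prod_{e=\{i,j\}}f_e(y^{(i)}\cdot y^{(j)}),\qquad y^{(i)}\in\S^d,\quad f_e\in\LL. \]
The choice $f_e(x)=e^{\kappa_ex}$ with $\kappa_e\geq0$ is the attractive von Mises--Fisher network, or ferromagnetic $O(d+1)$ model. To extend Theorem \ref{thm:product}, we need a replacement for the Gauss--Lucas step in Lemma \ref{lem:stable}.

\subsection{Zeros of Harmonic Forms}

Write $y=(y_1,y')\in\C\times\C^d$, and extend the dot product bilinearly. The right half-plane is replaced by the following domain, which is of the type used in \cite{dunlop}:
\[ \DD=\{y:y\cdot y=1,\ \Re y_1>|\Im y'|\}. \]
For $\xi=(\xi_0,\xi_1,\xi')\in\C^{d+2}$, put $\xi_\pm=\xi_0\mp\ii\xi_1$ and $[\xi,\eta]=\xi_0\eta_0+\xi_1\eta_1-\xi'\cdot\eta'$. Define
\begin{align*}
\Omega&=\{\xi:|[\xi,\xi]|<[\xi,\bar\xi],\ |\xi_+|>|\xi_-|\},\qquad\Omega_0=\{\xi\in\Omega:[\xi,\xi]=0\},\\
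\mathcal K&=\{\xi\neq0:[\xi,\xi]=0,\ [\xi,\bar\xi]\geq0,\ |\xi_+|\geq|\xi_-|\}.
\end{align*}
These sets are invariant under non-zero scalars, and $\Omega_0$ consists of the non-zero multiples of the points $(1,\ii y_1,y')$ with $y\in\DD$.

If $\xi=u+\ii v$, the first inequality defining $\Omega$ says that the Gram matrix of $u,v$ for $[\cdot,\cdot]$ is positive definite. It forces $|\xi_+|^2-|\xi_-|^2=4(u_0v_1-u_1v_0)\neq0$. Its solution set therefore has two components, $\Omega$ and its complex conjugate; each is connected, as one sees by shrinking $\xi'$ to $0$. Orthonormalising $u,v$ shows that $\DD$ is connected too. By Witt's theorem, a scalar and a real isometry preserving $\Omega$ carry any $\xi\in\Omega$ to
\begin{equation}\label{eq:normal}
(1,\ii,0)\ \text{ if }[\xi,\xi]=0,\qquad(\cosh t,\ii\sinh t,0)\text{ with }t>0\ \text{ otherwise}.
\end{equation}
Call a form $H$ \emph{harmonic} if $(\partial_0^2+\partial_1^2-\Delta_{\xi'})H=0$, where $\Delta$ now denotes the Laplacian.

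\begin{lemma}\label{lem:grace}
A harmonic form of degree $M\geq1$ with no zero in $\mathcal K$ has no zero in the closure of $\Omega$, other than the origin.
\end{lemma}

\begin{proof}
Suppose that $H$ is a counterexample. Having no zero in $\mathcal K$ is an open condition, because $\mathcal K$ is compact modulo scalars. The harmonic forms of degree $M$ have no common zero except the origin, since they include $[\eta,\xi]^M$ whenever $[\eta,\eta]=0$. After adding a small harmonic form, we may therefore assume that $H$ vanishes somewhere in $\Omega$. By Bertini's theorem, a further small harmonic perturbation makes the gradient non-zero at every non-zero root. By Hurwitz's theorem, a root in $\Omega$ remains.

At the non-zero roots in the closure of $\Omega$ we have $[\xi,\xi]\neq0$. The scale-invariant function $r(\xi)=[\xi,\bar\xi]/|[\xi,\xi]|$ thus attains a maximum on these roots. The maximum exceeds $1$, so it is attained in $\Omega$. By \eqref{eq:normal}, we may assume that it is attained at $(\cos\varphi_0,\sin\varphi_0,0)$, where $\varphi_0=\ii t$ and $t>0$. Put $h(\varphi)=H(\cos\varphi,\sin\varphi,0)$. We compute the sign of $\Im(h''/h')$ at $\varphi_0$ in two ways.

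First, parametrise $\{[\xi,\xi]=1\}$ near this point by
\[ \xi(\varphi,w)=\big(\sqrt{1+w\cdot w}\,\cos\varphi,\ \sqrt{1+w\cdot w}\,\sin\varphi,\ w\big),\qquad w\in\C^d. \]
Then $r=|1+w\cdot w|\cosh(2\Im\varphi)-|w|^2$. By Euler's identity, the radial derivative of $H$ vanishes at a root, so $H(\xi(\varphi,w))$ has non-zero differential at $(\varphi_0,0)$. At this point, $dr$ is a positive multiple of $\Im d\varphi$, and it vanishes on the complex tangent hyperplane of the zero set. That hyperplane is therefore $\{d\varphi=0\}$. Hence $h'(\varphi_0)\neq0$, and the zero set is locally $\varphi=\varphi_0+\psi(w)$ with $\psi$ holomorphic and $\psi=O(|w|^2)$. Along it, for real $w$,
\[ r=\cosh2t+(\cosh2t-1)|w|^2+2\sinh(2t)\Im\psi(w)+O(|w|^3). \]
Maximality gives $\Im\Delta\psi(0)<0$. Now apply $\Delta_w$ to $H(\xi(\varphi_0+\psi(w),w))=0$ at $w=0$. Using Euler's identity, harmonicity and polar coordinates in $(\xi_0,\xi_1)$, we find
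\[ -h'(\varphi_0)\Delta\psi(0)=\Delta_{\xi'}H=(\partial_0^2+\partial_1^2)H=M^2h(\varphi_0)+h''(\varphi_0)=h''(\varphi_0). \]
Thus $\Im(h''/h')(\varphi_0)>0$.

Second, since $H(1,\ii,0)\neq0$, we can factorise $h(\varphi)=C\prod_{l=1}^M(e^{-\ii\varphi}-b_le^{\ii\varphi})$. By maximality of $r$, the function $h$ has no zero with $\Im\varphi>t$. The numbers $\beta_l=b_le^{2\ii\varphi_0}$ therefore satisfy $|\beta_l|\leq1$. Exactly one of them, say $\beta_1$, equals $1$. The second derivative of that factor vanishes at $\varphi_0$, so
\[ \frac{h''(\varphi_0)}{h'(\varphi_0)}=-2\ii\sum_{l\geq2}\frac{1+\beta_l}{1-\beta_l}. \]
This has non-positive imaginary part, a contradiction.
\end{proof}

\begin{proposition}\label{prop:zero}
If all weights of a spherical network are polynomial, then the polynomial obtained by integrating out all but $k$ vertices has no zero in $\DD^k$.
\end{proposition}

\begin{proof}
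We first treat one factor. Let $y,\tilde y\in\DD$ and $0<a<1$. Then $1+ay\cdot\tilde y=[\xi,\eta]$, where $\xi=(1,\ii y_1,y')\in\Omega_0$ and $\eta=(1,-\ii a\tilde y_1,-a\tilde y')$. We have
\[ [\eta,\eta]=1-a^2<1+a^2(|\tilde y_1|^2-|\tilde y'|^2)=[\eta,\bar\eta],\qquad|\eta_-|>|\eta_+|, \]
so $\bar\eta\in\Omega$. Move $\xi$ to $(1,\ii,0)$ as in \eqref{eq:normal}, and apply the same isometry to $\eta$. The pairing becomes $\eta_-$, which is non-zero because $\bar\eta$ is still in $\Omega$. Hence the joint density has no zero in $\DD^V$.

It remains to integrate out one vertex. Let $F(y,\tau)$ be a polynomial with no zero in $\DD\times\DD^j$ which is positive on the real spheres. Choose $M\geq1$ at least its degree in $y$. The decomposition of forms into harmonics gives
\[ \xi_0^MF\big((-\ii\xi_1,\xi')/\xi_0,\tau\big)\equiv H(\xi,\tau)\pmod{[\xi,\xi]}, \]
where $H$ is a harmonic form of degree $M$ in $\xi$, with coefficients polynomial in $\tau$. For $\tau\in\DD^j$ it has no zero in $\Omega_0$.

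For $\epsilon>0$, let $g_\epsilon$ multiply $\xi_\pm$ by $e^{\pm\epsilon}$ and fix $\xi'$. It preserves $[\xi,\xi]=\xi_+\xi_--\xi'\cdot\xi'$, and hence harmonicity. It maps $\mathcal K$ into $\Omega_0$, because $[\xi,\bar\xi]=\frac12(|\xi_+|^2+|\xi_-|^2)-|\xi'|^2$. The point $e_0=(1,0,0)$ lies in the closure of $\Omega$, so Lemma \ref{lem:grace} gives $H(g_\epsilon e_0,\tau)\neq0$. Letting $\epsilon\to0$, Hurwitz's theorem shows that $H(e_0,\cdot)$ is either zero-free or identically zero on $\DD^j$.

Finally, $H((t,\ii y_1,y'),\tau)$ solves the wave equation in $(t,y)$. Its average over rotations of $y$ is $\sum_l\alpha_lt^{M-2l}(y\cdot y)^l$, where $\alpha_0=H(e_0,\tau)$ and
\[ (2l+2)(2l+d+1)\alpha_{l+1}=(M-2l)(M-2l-1)\alpha_l. \]
Thus $\int_{\S^d}F(y,\tau)\,dy$ is a fixed positive multiple of $H(e_0,\tau)$. It is positive at the real points of $\DD^j$, so it is zero-free.
\end{proof}

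\subsection{Comparison with the von Mises--Fisher Distribution}

\begin{theorem}\label{thm:sphere}
In a spherical network, let $X$ have the conditional law of the point at vertex $1$, given that vertex $2$ is at the pole. Then $X$ has density $f(\cos\theta)$ with $f\in\LL$. Let $Y$ have the von Mises--Fisher law about the pole with the same mean $\rho$ of $\cos\theta$. Then, for all $n\geq0$,
\[ \E P_n(X)\leq\E P_n(Y),\qquad d_W(X,Y)\leq C_d\,\rho^2(1-\rho)^{3/2}, \]
where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
For polynomial weights, orthogonal invariance shows that the joint density of the two points is $f(y^{(1)}\cdot y^{(2)})$ for a polynomial $f$. The points $(\cos\varphi,\pm\sin\varphi,0,\dots,0)$ lie in $\DD$ when $|\Re\varphi|<\pi/2$. Their product $\cos2\varphi$ ranges over $\C\setminus(-\infty,-1]$. By Proposition \ref{prop:zero}, $f$ has no zero there, and passing to the limit as in Theorem \ref{thm:product} gives $f\in\LL$. If $f$ is constant, both laws are uniform. Otherwise Lemma \ref{lem:mix} applies and gives the moment bound.

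Below, constants depend only on $d$. For $1$-Lipschitz $h$, \eqref{eq:lip} and \eqref{eq:Dm} give
\[ |D_m(h)|\leq k_m\Big((m+\lambda)\mathrm B(m+\lambda-\tfrac12,\lambda+\tfrac32)+(\lambda+1)\mathrm B(m+\lambda-\tfrac12,\lambda+\tfrac12)\Big)\leq Cm^{-1/2}. \]
Also
\[ \nu_j\propto\frac{(2\kappa)^j}{j!}\,\frac{\Gamma(j+\lambda)}{\Gamma(j+2\lambda)}. \]
As $\rho\to0$ we have $\rho\asymp\kappa$, so $d_W(X,Y)\leq C\sum_{m\geq1}\sum_{j>m}\nu_j=O(\rho^2)$.

Now let $\varepsilon=1-\rho\to0$. The sequence $H_j=-\sqrt{1-\mu_j}$ satisfies $\Delta_mH\geq cm^{-1/2}$, by the mean value theorem for divided differences. By \eqref{eq:rep} and Jensen's inequality for $\pi$,
\[ d_W(X,Y)\leq C\Big(\sqrt\varepsilon-\sum_j\nu_j\sqrt{1-\mu_j}\Big)\leq C\varepsilon^{-3/2}\sum_j\nu_j(\mu_j-\rho)^2. \]
The second step uses $\sqrt t\geq\sqrt\varepsilon+(t-\varepsilon)/(2\sqrt\varepsilon)-(t-\varepsilon)^2/(2\varepsilon^{3/2})$ for $t\geq0$.

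Since $\Gamma(j+\lambda)/\Gamma(j+2\lambda)\asymp(j+1)^{-\lambda}$, the density of $\nu$ with respect to the $\mathrm{Poisson}(2\kappa)$ law is at most $C((2\kappa+1)/(j+1))^\lambda$. So $\{j<\kappa\}$ has exponentially small mass. On $\{j\geq\kappa\}$ this density is bounded, and $|1-\mu_j-d/(2\kappa+d)|\leq C|j-2\kappa|/\kappa^2$. Hence
\[ \sum_j\nu_j\Big(1-\mu_j-\frac d{2\kappa+d}\Big)^2=O(\kappa^{-3}). \]
It follows that $\varepsilon\asymp1/\kappa$ and $d_W(X,Y)=O(\varepsilon^{3/2})$. For $\rho$ away from $0$ and $1$, use $d_W\leq\pi$.
\end{proof}

\section{Discussion}

The results control the shape of a marginal in terms of $\rho$ or the couplings $K_{ij}$. They do not compute these parameters, which carry the dependence on the graph and on any phase transition. They also require attractive interactions, and so they do not cover general posterior distributions with conflicting observations.

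Three questions remain. The wrapped normal is exactly the worst case in the uniform and Sobolev norms, but in the Wasserstein metric we prove this only up to the factor $15/4$, and we do not know whether the factor can be removed. On $\S^d$ with $d\geq2$, we prove no lower moment bound. The natural candidate is the value for Brownian motion, $\E P_n(X)\geq\rho^{n(n+d-1)/d}$, but Section \ref{sec:kernel} relies on the group structure of the circle. Lastly, we do not know whether the cosine bound of Theorem \ref{thm:multi} holds for arbitrarily many points on $\S^d$.

\end{document}
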